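# Almost Sure Convergence of On-Trajectory Surrogate Refinement for Optimal Control with Matérn Component Functions under a Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expensive component function in an optimal control problem (OCP) can be replaced by a kernel surrogate that is refined by sampling on the current optimal trajectory. The OCP solution depends on derivatives transversal to that trajectory. These are never measured, so the refinement can stall at a wrong solution. This work shows that under a rank condition this has probability zero. The OCP has smooth data and no inequality constraints, the true function is a sample of a Matérn field of smoothness $\nu>2$, and the surrogate is the corresponding posterior mean, computed from exact or noisy evaluations. Almost surely, every regular limit trajectory on which the values have been learned and the rank condition holds also has its gradients learned. It therefore satisfies the true optimality conditions, without any exploration. The rank condition requires the component function to depend on all controls. For completely unknown dynamics with one quadratically penalized control, it holds in every state dimension provided the control is not constant on any interval. Examples show that neither the randomness nor the rank condition can be omitted. No convergence rate is obtained.

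## 1 Introduction

We prove convergence of a natural loop for an optimal control problem (OCP) that contains an expensive component function $g_*$. The loop solves the OCP with a kernel surrogate, evaluates $g_*$ at a point of the computed trajectory, updates the surrogate, and repeats. Cangelosi and Heinkenschloss [CH25] computed the sensitivity of the OCP solution and of a quantity of interest (QoI) with respect to the component function, and derived an error indicator intended to steer such refinement. In [CH26] they built an acquisition function from this indicator and tested it on a hypersonic vehicle. That paper also reviews earlier sampling strategies, including [HBHP22] and maximum variance sampling along the trajectory. We know of no proof that these loops approach a solution of the true problem.

There is good reason to doubt that they do. The sensitivities in [CH25] involve the gradient of the surrogate error, while values on a curve directly give only the tangential derivative. A surrogate may thus be exact on its own optimal trajectory although that trajectory is not optimal for $g_*$. Such self-confirming models are a classical obstacle in adaptive control [BV79, LR82, KZ18]. For structured bandits with finite model classes, [SXZ25] shows that greedy learning fails with positive probability whenever one exists. The usual remedies measure gradients [MCB09, MRT21], explore by optimism or posterior sampling [BSD26, FWPP26], or rely on external variation in the data [BBK21]. We show that for Matérn component functions, under a rank condition, no remedy is needed for convergence.

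On $I=[t_0,t_f]$, consider

$$
\begin{aligned}
\min_{x,u,p}\quad&\varphi(x(t_f),p)+\int_I l\big(t,x(t),u(t),p,g(w(t))\big)\,dt\\
\text{s.t.}\quad&x'(t)=f\big(t,x(t),u(t),p,g(w(t))\big),\qquad x(t_0)=x_0,
\end{aligned}\tag{1.1}
$$

with state $x(t)\in\mathbb R^{n_x}$, control $u(t)\in\mathbb R^{n_u}$, and parameter $p\in\mathbb R^{n_p}$. The component function $g:\mathbb R^{n_w}\to\mathbb R^{n_g}$ is evaluated at

$$
w(t)=M_t\,t+M_x\,x(t)+M_u\,u(t)+M_p\,p. \tag{1.2}
$$

Typically the constant matrices in (1.2) select and scale the variables on which $g$ depends. The QoI $q$ has the form of the objective, with other continuous functions in place of $\varphi$ and $l$. When these are smooth and the solution is nondegenerate, the derivative of the QoI at the solution has the form [CH25, Thm. 2.19]

$$
\delta g\mapsto\int_I \tilde c^T\delta g(w)+\tilde w^T\,\nabla\delta g(w)\,\mathbf d\;dt, \tag{1.3}
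$$

where $\tilde c$ and $\tilde w$ come from an adjoint problem and $\mathbf d$ is defined in (2.3). The second term is the source of the difficulty.

The same dependence on the gradient also resolves the difficulty. Since $\nabla g$ enters the stationarity condition, the optimal control is one derivative rougher than $g$. The directions in function space that the data leave undetermined belong to the native space of the kernel, so their regular level sets are at least as smooth as $g$. A trajectory with a rough control cannot stay in such a level set unless the control moves tangentially to it. Following this constraint through the dynamics leads to the rank condition.

Section 2 proves the main result, Theorem 2.8. For any sequential design, almost surely, learning the values of a Matérn function along a regular extremal of the limiting surrogate forces its gradient to be learned there, provided the rank condition holds. Section 3 deduces convergence for maximum variance, sensitivity-driven, and dense sampling. It includes a local theorem whose hypotheses on the OCP are checked at the nominal model. Section 4 gives applications and counterexamples.

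Several tools have precedents. The limiting posterior is taken from Bect, Bachoc, and Ginsbourger [BBG19]. Quadratic variations of Gaussian fields were studied along a fixed curve in [Loh15] and locally uniformly in space in [AC09]; we need a version that holds for all curves at once. Lemma 2.5 is an elementary form of paracomposition [Ali86]. Extracting algebraic relations from the vanishing of a rough expression is the idea behind Norris' lemma and its pathwise versions [HP13].

**Notation.** The matrix $\nabla g\in\mathbb R^{n_w\times n_g}$ has the gradients of the components $g^a$ as columns, and $\langle\cdot,\cdot\rangle$ is the Frobenius product. For non-integer $\alpha$, $C^\alpha$ is the local Hölder class. Integer-order spaces $C^j$ on $\mathbb R^{n_w}$ carry the topology of locally uniform convergence. Time arguments are usually omitted. We allow $n_x=0$ and $n_p=0$.

## 2 Identification Analysis

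Section 2.1 describes the limit of the surrogates and states the rank condition. Section 2.2 develops a calculus for finite differences along a curve. Section 2.3 applies it to the optimal control, and Section 2.4 identifies the gradient.

### 2.1 Problem Setting

**Assumption 2.1.**

(i) The functions $\varphi$, $l$, $f$ and the nominal model $\hat g$ are $C^\infty$.

(ii) The true function is $g_*=\hat g+\eta Z$ with $\eta>0$. The components of $Z$ are independent centered Gaussian fields with the Matérn covariance
$$
\int_{\mathbb R^{n_w}}e^{i\omega\cdot(s-s')}(1+|\omega|^2)^{-\nu-n_w/2}\,d\omega,\qquad \nu>2 .
$$

(iii) The data are $g_*(s_n)+\tau\xi_n$, $n\ge1$. Here $\tau\ge0$, and the $\xi_n$ are standard Gaussian vectors, independent of each other and of $Z$. Each site $s_n$ is a measurable function of the earlier data.

**Remark 2.2.** Length scales can be absorbed in (1.2), and output scales in $f$ and $l$. Randomized designs are covered by conditioning on the seed. The case $\tau=0$ is kernel interpolation, and $\tau>0$ is kernel ridge regression.

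Let $k$ be the covariance of a component of $\eta Z$, and put $k_s=k(\cdot,s)$. The native space $\mathcal H$ is $H^{\nu+n_w/2}(\mathbb R^{n_w})$ with an equivalent norm. The sample paths and the elements of $\mathcal H$ belong to $C^\beta$ for every $\beta<\nu$.

Let $\mathcal F_n$ be generated by the first $n$ data. The surrogate is $g_n=\mathbb E[g_*\mid\mathcal F_n]$. Given $\mathcal F_n$, the components of $g_*-g_n$ are independent centered Gaussian fields with a common covariance $k_n$. We write
$$
\sigma_n^2(s)=k_n(s,s),\qquad \Sigma_n(s)=\nabla_s\nabla_{s'}^Tk_n(s,s')\big|_{s'=s}
$$
for the posterior variance of the value and the posterior covariance of the gradient.

**Lemma 2.3.** *Let Assumption 2.1 hold. Almost surely, $g_n\to g_\infty$ in $C^j$ for every integer $j<\nu$, and $k_n,\sigma_n,\Sigma_n$ converge locally uniformly to limits $k_\infty,\sigma_\infty,\Sigma_\infty$. Put*
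$$
e=g_*-g_\infty,\qquad \mathcal N=\operatorname{span}\{k_\infty(\cdot,s):s\in\mathbb R^{n_w}\}.
$$
*Then $g_\infty-e$ has the same law as $g_*=g_\infty+e$, and almost surely:*

*(i) $\mathcal N\subset\mathcal H$, and each component of $e$ lies in the $C^2$-closure of $\mathcal N$.*

*(ii) If $\sigma_\infty(s)=0$, then every $\phi\in\mathcal N$ vanishes at $s$. For every $s$, $\operatorname{range}\Sigma_\infty(s)=\{\nabla\phi(s):\phi\in\mathcal N\}$.*

*Proof.* The convergence of $g_n$ is the martingale convergence theorem in $C^j(K)$, for balls $K$. The Gaussian update formula gives $k_n(\cdot,s)=Q_nk_s$, where $Q_0$ is the identity on $\mathcal H$ and
$$
Q_{n+1}=Q_n-\psi_{n+1}\otimes\psi_{n+1},\qquad
\psi_{n+1}=\frac{k_n(\cdot,s_{n+1})}{(\sigma_n^2(s_{n+1})+\tau^2)^{1/2}}, \tag{2.1}
$$
with $0/0=0$. The operators $Q_n$ are positive semidefinite and decreasing, so they converge strongly to some $Q_\infty$. Since $s\mapsto k_s$ is a $C^1$ map into $\mathcal H$, the covariances converge as stated and $k_\infty(\cdot,s)=Q_\infty k_s\in\mathcal H$.

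For a vector $a$, the equation $\Sigma_\infty(s)a=0$ is equivalent to $Q_\infty\partial_ak_s=0$. This in turn means that $\partial_a\phi(s)=0$ for all $\phi\in\mathcal N$. The same argument applies to values, and (ii) follows.

Passing to the limit in conditional characteristic functions shows that, given $\mathcal F_\infty$, the components of $e$ are independent centered Gaussian fields with covariance $k_\infty$; see also [BBG19, Prop. 2.9]. Hence $(g_\infty,e)$ and $(g_\infty,-e)$ have the same law. Finally, a centered Gaussian measure on $C^2$ is concentrated on the closure of its Cameron–Martin space [Bog98, Thm. 3.6.1], and $\mathcal N$ is dense in that space. ∎

Let $H=l+\lambda^Tf$ be the Hamiltonian with $g(w)$ substituted. Subscripts on $H$ denote total derivatives. An *extremal for $g$* is an element $z=(x,u,p,\lambda)$ of $\mathcal Z=C^1\times C^0\times\mathbb R^{n_p}\times C^1$ that satisfies the first-order conditions

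$$
\begin{gathered}
x'=f,\quad x(t_0)=x_0,\qquad -\lambda'=H_x,\quad\lambda(t_f)=\varphi_x,\\
H_u=0,\qquad \varphi_p+\int_IH_p\,dt=0 .
\end{gathered}\tag{2.2}
$$

These involve $g$ only through $g(w(t))$ and $\nabla g(w(t))$. Along an extremal define

$$
\mathbf d=l_g+f_g^T\lambda,\qquad B=f_u+f_g\nabla g(w)^TM_u,\qquad R=H_{uu}. \tag{2.3}
$$

Thus
$$
H_u=l_u+f_u^T\lambda+M_u^T\nabla g(w)\,\mathbf d. \tag{2.4}
$$
Note that $\mathbf d$ contains $l_g$ and that $R$ contains $\sum_a\mathbf d_aM_u^T\nabla^2g^aM_u$. These terms are absent from the expressions displayed in [CH25, Lem. 2.13], which our proofs do not use.

The extremal is *regular* if $R(t)$ is invertible for all $t$. In that case $u\in C^1$ by the implicit function theorem, and we put $G=M_uR^{-1}M_u^T$.

**Definition 2.4.** A regular extremal satisfies the *rank condition* at time $t$ if

(R1) $\mathbf d\ne0$;

(R2) the vectors $Gw',G^2w',\dots,G^{n_u}w'$ are linearly independent;

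(R3) $\mathbb Rw'+\operatorname{range}M_u+M_x\big(\operatorname{range}B+f_g\,\mathbf d^\perp\big)=\mathbb R^{n_w}$.

It is *self-exciting* if the rank condition holds on a dense subset of $I$.

Here $n_u\ge1$. Condition (R2) is a Kalman condition. It implies that $w'\neq0$, that $M_u$ is injective, and that the listed vectors span $\operatorname{range}M_u$. For one control it reads $M_u^Tw'\ne0$. The set of times at which the rank condition holds is open.

### 2.2 Finite Differences Along a Curve

Fix $0<\kappa<\min\{1,\nu-2\}$. Choose $0<\epsilon<\kappa/4$ such that
$$
\alpha:=\nu-1-\epsilon\ \ge\ 1+\kappa,\qquad\alpha\notin\mathbb N,
$$
and fix an integer $r\ge\nu+1$. Let
$$
\Delta_vF(s)=\sum_{j=0}^r(-1)^{r-j}\binom rjF(s+jv).
$$
This difference annihilates polynomials of degree less than $r$. For a function $a$ of time and a function $g$ on $\mathbb R^{n_w}$, define
$$
\delta_ha=h^{1-\nu}\Delta_ha,\qquad X_hg(s,v)=h^{1-\nu}\Delta_{hv}\nabla g(s).
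$$
Along a curve $w$, we abbreviate $X_hg(w(t),w'(t))$ to $X_hg$. Throughout, $h\to0$ through powers of two.

The covariance of $X_h(\eta Z^a)(s,v)$ is, after rescaling the frequency,
$$
\Gamma_h(v)=\eta^2\int|e^{i\zeta\cdot v}-1|^{2r}\,\zeta\zeta^T\,(h^2+|\zeta|^2)^{-\nu-n_w/2}\,d\zeta. \tag{2.5}
$$
Since $r>\nu-1>0$, this converges locally uniformly in $v$ to the finite matrix $\Gamma(v):=\Gamma_0(v)$. For $v\ne0$, $\Gamma(v)$ is positive definite and commutes with all orthogonal maps that fix $v$. It is therefore a linear combination of the identity and $vv^T$.

**Lemma 2.5.** *Let $c$ and $w$ be $C^\alpha$ curves, let $\Phi$ be smooth, and let $g\in C^{\alpha+1}$. Uniformly on compact subintervals of the interior of the time interval,*
$$
\begin{aligned}
\delta_h\Phi(c)&=\Phi'(c)\,\delta_hc+o(1),\\
\delta_hg(w)&=\nabla g(w)^T\delta_hw+o(1),\\
\delta_h\nabla g(w)&=X_hg+\nabla^2g(w)\,\delta_hw+o(1).
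\end{aligned}\tag{2.6}
$$
*Moreover, $\delta_ha=o(1)$ for $a\in C^{\alpha+1}$, and $X_h\phi=o(1)$ for $\phi\in\mathcal H$.*

*Proof.* We first show that, for $F\in C^\alpha$,
$$
\Delta_h(F\circ c)=\Delta_{hc'}F(c)+F'(c)\Delta_hc+O(h^{\alpha+\kappa}). \tag{2.7}
$$
Fix $t$. Write $F=P+S$, where $P$ is the Taylor polynomial of degree $\lfloor\alpha\rfloor$ at $c(t)$. Then $S'=O(h^{\alpha-1})$ within distance $O(h)$ of $c(t)$. Also $c(t+jh)=c(t)+jhc'(t)+O(h^{1+\kappa})$. Hence
$$
\Delta_h(S\circ c)=\Delta_{hc'}S(c)+O(h^{\alpha+\kappa})=\Delta_{hc'}F(c)+O(h^{\alpha+\kappa}).
$$
Next write $c=\bar c+\rho$, where $\bar c$ is the Taylor polynomial of degree $\lfloor\alpha\rfloor$ at $t$. On $[t,t+rh]$ we have $\rho=O(h^\alpha)$, so
$$
P\circ c=P\circ\bar c+F'(c(t))\rho+O(h^{\alpha+1}).
$$
Since $\Delta_h(P\circ\bar c)=O(h^r)$ and $\Delta_h\rho=\Delta_hc$, (2.7) follows.

After multiplication by $h^{1-\nu}$, the remainder in (2.7) is $O(h^{\kappa-\epsilon})$. Differences of a $C^{\alpha+1}$ function are $O(h^{\alpha+1})=o(h^{\nu-1})$. Taking $F=\Phi,g,\nabla g$ gives (2.6) and the statement about $a$.

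Finally, the norm on $\mathcal H$ of each entry of $\phi\mapsto X_h\phi(s,v)$ is the square root of a diagonal entry of $\Gamma_h(v)$. It is therefore bounded for bounded $v$. For $\phi\in C_c^\infty$, $X_h\phi\to0$ uniformly. These functions are dense in $\mathcal H$, which proves the last statement. ∎

In contrast to elements of $\mathcal H$, sample paths have nonzero quadratic variation. Because our curves depend on the data, we need this for all curves simultaneously.

**Lemma 2.6.** *Almost surely the following holds. For every compact interval $J$, every curve $w\in C^{1+\kappa}(J)$ with $w'\neq0$ on $J$, and all continuous $\Xi,\Theta:J\to\mathbb R^{n_w\times n_g}$,*
$$
\int_J\langle\Xi,X_hg_*\rangle\langle\Theta,X_hg_*\rangle\,dt\ \longrightarrow\ \int_J\langle\Xi,\Gamma(w')\Theta\rangle\,dt. \tag{2.8}
$$
*In particular, $X_hg_*$ is bounded in $L^2(J)$.*

*Proof.* Since $X_h\hat g=o(1)$, it suffices to treat $\eta Z$. Let $V_1,V_2$ be two entries of $X_h(\eta Z)$. Let $\gamma(v)$ be the corresponding entry of $\Gamma(v)$ if they belong to the same component, and zero otherwise. Put $L=h^{1-\kappa/4}$ and
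$$
A_h(s,v)=\frac1L\int_0^L(V_1V_2)(s+\theta v,v)\,d\theta .
$$
Let $(s,v)$ range over a compact set $K$ on which $v\ne0$. By (2.5), $\mathbb EA_h\to\gamma$ uniformly on $K$.

The processes $\theta\mapsto V_i(s+h\theta v,v)$ are jointly stationary. Integrating in (2.5) over the hyperplanes $\zeta\cdot v=\mu$ bounds their spectral and cross-spectral densities by
$$
C\min\{1,|\mu|^{2r}\}\,|\mu|^{1-2\nu},
$$
uniformly in $h$ and on $K$. This bound is square integrable, so the covariance functions are bounded in $L^2(\mathbb R)$. The Gaussian fourth moment formula now gives
$$
\operatorname{Var}A_h\le Ch/L=Ch^{\kappa/4}.
$$
The variable $A_h-\mathbb EA_h$ lies in the second Wiener chaos, where all moments are equivalent. For every $b$, therefore,
$$
\mathbb P\big(|A_h-\mathbb EA_h|>h^{\kappa/16}\big)\le C_bh^b .
$$
By the Borel–Cantelli lemma, almost surely $A_h-\gamma\to0$ uniformly on $h^2$-nets of $K$ with $O(h^{-4n_w})$ points.

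Subtracting a Taylor polynomial of $\nabla Z\in C^\alpha$, as in Lemma 2.5, gives
$$
|V_i|\le Ch^{-\epsilon},\qquad
|V_i(s,v)-V_i(\tilde s,\tilde v)|\le Ch^{-\epsilon}\Big(\frac{|s-\tilde s|}{h}+|v-\tilde v|\Big) \tag{2.9}
$$
on bounded sets, for $|s-\tilde s|\le h$, with a random constant. Thus $A_h$ changes by $O(h^{1-2\epsilon})$ between a point of $K$ and the net. So $A_h\to\gamma$ uniformly on $K$. By exhaustion, this holds almost surely for all $K$.

The rest is deterministic. On an interval $[t,t+L]\subset J$,
$$
|w(t+\theta)-w(t)-\theta w'(t)|\le Ch^{1+\kappa/2},\qquad |w'(t+\theta)-w'(t)|\le Ch^{\kappa/2}.
$$
By (2.9), the average of $V_1V_2$ along this piece of curve differs from $A_h(w(t),w'(t))$ by $O(h^{\kappa/2-2\epsilon})=o(1)$. Partition $J$ into such intervals and a remainder, whose contribution is $O(Lh^{-2\epsilon})=o(1)$. Taking $V_1=V_2$ gives boundedness in $L^2(J)$. We may then replace $\Xi$ and $\Theta$ by constants on each interval with an error $o(1)$. Summation gives (2.8). ∎

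### 2.3 Roughness of the Optimal Control

By Lemma 2.3, the conclusion of Lemma 2.6 holds almost surely for both $g_\infty+e$ and $g_\infty-e$. Also, $g_\infty,e\in C^{\alpha+1}$. Fix an outcome for which these facts and Lemma 2.3(i), (ii) hold. No further null sets are removed in this section.

Let $z$ be a self-exciting extremal for $g_\infty$ such that
$$
\sigma_\infty(w(t))=0\qquad\text{for all }t\in I. \tag{2.10}
$$
The function $H_u$ is of class $C^\alpha$. Locally, the implicit function theorem gives $u=U(t,x,\lambda)$ with $U\in C^\alpha$. The differential equations in (2.2) then yield $x,\lambda\in C^{\alpha+1}$ and $u,w\in C^\alpha$.

Define
$$
W(t)=\operatorname{range}\Sigma_\infty(w(t)),\qquad T(t)=W(t)^\perp,
$$
and let $\Pi(t)$ be the orthogonal projector onto $T(t)$. Thus $T(t)$ consists of the directions whose derivatives have been learned. Every $\phi\in\mathcal N$ vanishes along $w$, so $w'\in T$.

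Call a compact interval $J$ in the interior of $I$ *admissible* if two properties hold on a neighborhood of $J$. First, the rank condition holds. Second, there are fixed $\phi_1,\dots,\phi_m\in\mathcal N$, $m\ge0$, whose gradients at $w(t)$ form a basis of $W(t)$. The dimension of $W(t)$ is lower semicontinuous, hence locally constant on a dense open set. So the union of the admissible intervals is dense.

On such an interval, $a_h\simeq b_h$ means $\|a_h-b_h\|_{L^2(J)}\to0$. Put $Y_h=X_hg_\infty$ and $E_h=X_he$. Both are bounded in $L^2(J)$, because $Y_h\pm E_h$ are.

**Lemma 2.7.** *On an admissible interval,*
$$
\delta_hw\simeq M_u\delta_hu,\qquad \delta_hu\simeq-R^{-1}M_u^TY_h\mathbf d. \tag{2.11}
$$
*If $\Xi$ is continuous and $\langle\Xi,Y_h\rangle\simeq0$, then the columns of $\Xi$ lie in $W$. In particular, for continuous $\beta$,*
$$
\beta^T\delta_hu\simeq0\quad\Longrightarrow\quad M_uR^{-1}\beta\in W. \tag{2.12}
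$$

*Proof.* Since $\delta_hx$ and $\delta_h\lambda$ tend to zero, the first relation follows from (1.2). The right side of (2.4) is a smooth function of $(t,x,u,p,\lambda,g_\infty(w),\nabla g_\infty(w))$ and vanishes identically. Apply $\delta_h$ and use (2.6). The multiples of $\delta_hu$ add up to the total derivative $R$, so
$$
R\,\delta_hu+M_u^TY_h\mathbf d\simeq0 .
$$
This proves (2.11), and shows that $\delta_hw$ is bounded in $L^2(J)$.

Next we show that
$$
\Pi E_h\simeq0. \tag{2.13}
$$
Put $A=(\nabla\phi_1,\dots,\nabla\phi_m)(w)$. Then $\Pi=\pi(A)$, where $\pi(A)=\mathrm{Id}-A(A^TA)^{-1}A^T$ is smooth at matrices of full column rank. If $m=0$, take $\pi=\mathrm{Id}$.

Let $\phi$ be an element of $\mathcal N$ or a component of $e$. By Lemma 2.3, $\pi(A)\nabla\phi(w)=0$ near $J$. Apply $\delta_h$ and use $X_h\phi_i=o(1)$ to obtain
$$
\Pi X_h\phi+\Lambda_\phi\,\delta_hw\simeq0, \tag{2.14}
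$$
where
$$
\Lambda_\phi b=\Pi\,\nabla^2\phi\,b+\big(\pi'(A)[\nabla^2\phi_1b,\dots,\nabla^2\phi_mb]\big)\nabla\phi .
$$
For $\phi\in\mathcal N$ the first term in (2.14) tends to zero, so $\Lambda_\phi\delta_hw\simeq0$. The map $\phi\mapsto\Lambda_\phi$ is linear and continuous from $C^2$ to $C(J)$, and $\delta_hw$ is bounded in $L^2(J)$. Therefore $\Lambda_\phi\delta_hw\simeq0$ for every $\phi$ in the $C^2$-closure of $\mathcal N$. This includes the components of $e$, and (2.14) gives (2.13).

Now suppose $\langle\Xi,Y_h\rangle\simeq0$, and put $\Theta=\Pi\Xi$. Then $\langle\Theta,E_h\rangle\simeq0$ by (2.13). Integrate the identity
$$
\langle\Xi,Y_h\rangle\langle\Theta,Y_h\rangle+\langle\Xi,E_h\rangle\langle\Theta,E_h\rangle
=\frac12\sum_\pm\langle\Xi,Y_h\pm E_h\rangle\langle\Theta,Y_h\pm E_h\rangle
$$
over $J$. The left side tends to zero. Lemma 2.6, applied to $g_\infty\pm e$, gives the limit of the right side. Hence
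$$
\int_J\langle\Xi,\Gamma(w')\Pi\Xi\rangle\,dt=0 .
$$
Since $w'\in T$, the projector $\Pi$ commutes with $w'w'^T$, and so with $\Gamma(w')$. The integrand therefore equals $\langle\Pi\Xi,\Gamma(w')\Pi\Xi\rangle$. Positive definiteness and continuity give $\Pi\Xi=0$.

For (2.12), take $\Xi=M_uR^{-1}\beta\,\mathbf d^T$ and use (2.11) and (R1). ∎

### 2.4 Identification of the Gradient

**Theorem 2.8.** *Let Assumption 2.1 hold, with any sequential design. Almost surely, every self-exciting extremal $z$ for $g_\infty$ that satisfies (2.10) also satisfies*
$$
\Sigma_\infty=0,\qquad g_\infty=g_*,\qquad\nabla g_\infty=\nabla g_*,\qquad
\big(\nabla^2g_\infty^a-\nabla^2g_*^a\big)M_u=0
$$
*at $w(t)$, for all $t\in I$ and all components $a$. Consequently, $z$ is an extremal for $g_*$, with the same matrix $R$ and the same QoI.*

*Proof.* Let $J$ be admissible. A slightly larger interval is admissible too, so the conclusion of each step holds near $J$ and $\delta_h$ may be applied to it. Let $\phi\in\mathcal N$ be arbitrary and put $N=\nabla\phi(w)$. At each time, these vectors exhaust $W$. By Lemma 2.5 and (2.11),
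$$
\delta_hN\simeq\nabla^2\phi\,M_u\delta_hu. \tag{2.15}
$$

*Step 1: $\operatorname{range}M_u\subset T$.* Applying $\delta_h$ to $\phi(w)=0$ gives $N^TM_u\delta_hu\simeq0$. By (2.12), $GN\in W$. Thus $GW\subset W$. Since $G$ is symmetric, $GT\subset T$. As $w'\in T$, condition (R2) gives the claim.

It follows that $M_uR^{-1}\beta\in W$ is possible only for $\beta=0$, because $M_u$ is injective and $W\cap T=\{0\}$.

*Step 2: $M_x\operatorname{range}B\subset T$.* Step 1 gives $M_u^TN=0$. Differentiating this identity in time, and applying $\delta_h$ to it, yields
$$
M_u^T\nabla^2\phi\,w'=0,\qquad M_u^T\nabla^2\phi\,M_u\delta_hu\simeq0. \tag{2.16}
$$
Let $F=M_t+M_xf=w'-M_uu'$. Then $N^TF=0$, and (2.6) gives $\delta_hF\simeq M_xB\,\delta_hu$. Therefore
$$
F^T\nabla^2\phi\,M_u\delta_hu+N^TM_xB\,\delta_hu\simeq0 .
$$
The first term tends to zero by (2.16) and $F=w'-M_uu'$. Now (2.12) and Step 1 give $N^TM_xB=0$.

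*Step 3: $M_xf_g\,\mathbf d^\perp\subset T$.* Fix a nonzero $b\in\mathbb R^{n_u}$ and apply $\delta_h$ to
$$
N^TM_x\big(f_u+f_g\nabla g_\infty(w)^TM_u\big)b=0 .
$$
By (2.6) and (2.15), every resulting term is a continuous multiple of $\delta_hu$, except the term $Y_h$ produced by $\nabla g_\infty(w)$. Hence, for some continuous $\beta$,
$$
\beta^T\delta_hu+N^TM_xf_gY_h^TM_ub\simeq0 .
$$
By (2.11) this says $\langle\Xi,Y_h\rangle\simeq0$, with
$$
\Xi=M_u\big(b\,N^TM_xf_g-R^{-1}\beta\,\mathbf d^T\big).
$$
The columns of $\Xi$ lie in $W$ by Lemma 2.7 and in $T$ by Step 1. So $\Xi=0$. Multiplying by $c\in\mathbf d^\perp$ gives $N^TM_xf_gc=0$.

*Step 4: conclusion.* By (R3) and Steps 1–3, $T=\mathbb R^{n_w}$ on $J$. Thus $\Sigma_\infty(w)=0$ and $N=0$. Now (2.15) gives $\nabla^2\phi\,M_u\delta_hu\simeq0$. Applying (2.12) to each row yields $\nabla^2\phi\,M_u=0$.

The admissible intervals have dense union, so by continuity
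$$
\Sigma_\infty=0,\qquad\phi=0,\qquad\nabla\phi=0,\qquad\nabla^2\phi\,M_u=0
$$
along all of $w$, for every $\phi\in\mathcal N$. The last three identities pass to the components of $e$ by Lemma 2.3(i). The remaining assertions follow from (2.2) and (2.3). ∎

## 3 Convergence of On-Trajectory Refinement

At step $n$, the loop computes an extremal $z_n$ for $g_n$, with input curve $w_n$. It chooses a time $t_n$ and evaluates $g_*$ at
$$
s_{n+1}=w_n(t_n).
$$
All choices are measurable functions of the data. If no extremal is available at some step, the design may continue arbitrarily, and nothing is claimed on that event.

Let $\sigma_{n,j}^2$ be the $j$th diagonal entry of $\Sigma_n$. For nonnegative continuous weights $a_n,b_{n,j}$, put
$$
\mathcal E_n=\int_Ia_n\,\sigma_n(w_n)+\sum_{j=1}^{n_w}b_{n,j}\,\sigma_{n,j}(w_n)\,dt. \tag{3.1}
$$
The weights $a_n=\|\tilde c\|_1$ and $b_{n,j}=\|\mathbf d\|_1|\tilde w_j|$ from (1.3) make this the indicator of [CH25, Thm. 3.2], with posterior standard deviations in place of pointwise error bounds. Let $\mathcal E_n(s)$ be the value of (3.1) after the standard deviations have been updated for an evaluation at $s$. It does not depend on the observed value.

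We consider three rules.

- **(V)** The time $t_n$ maximizes $\sigma_n(w_n(t))$.
- **(S)** The time $t_n$ minimizes $\mathcal E_n(w_n(t))$, up to a tolerance that tends to zero.
- **(D)** The times $t_n$ form a dense subset of $I$.

Rule (S) is modeled on the acquisition function of [CH26], with candidates restricted to the current trajectory.

**Theorem 3.1.** *Let Assumption 2.1 hold. Almost surely the following is true. Suppose that $z_n\to z$ uniformly along a subsequence, and that one of these conditions holds:*

*(a) rule (V) is used;*

*(b) rule (S) is used, and along the subsequence the $b_{n,j}$ are uniformly bounded and $a_n$ converges uniformly to a function $a$ that is positive on a dense set;*

*(c) rule (D) is used and the whole sequence converges.*

*Then $z$ is an extremal for $g_\infty$. If it is self-exciting, then it is an extremal for $g_*$. In that case, along the subsequence, $q(z_n;g_n)\to q(z;g_*)$, and $\mathcal E_n\to0$ for uniformly bounded weights.*

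*Proof.* All limits are taken along the subsequence. Since $g_n\to g_\infty$ in $C^1$, we can pass to the limit in the integrated form of (2.2). So $z$ is an extremal for $g_\infty$. By Theorem 2.8 and Lemma 2.3, it remains to prove (2.10).

By (2.1),
$$
\sigma_n^2(s_{n+1})-\sigma_{n+1}^2(s_{n+1})=\frac{\sigma_n^4(s_{n+1})}{\sigma_n^2(s_{n+1})+\tau^2}.
$$
The sites $s_{n+1}$ are bounded along the subsequence, so the left side tends to zero. Hence $\sigma_n(s_{n+1})\to0$. In case (a) this gives $\max_t\sigma_n(w_n(t))\to0$, and (2.10) follows. In case (c), every $t\in I$ is an accumulation point of $(t_n)$, which again gives (2.10).

In case (b), the gain $\mathcal E_n-\mathcal E_n(s_{n+1})$ tends to zero, because $\sigma_n$ and $\sigma_{n,j}$ converge locally uniformly. Suppose that $\sigma_\infty(s^*)>0$ at some point $s^*=w(t^*)$, and put
$$
\psi=k_\infty(\cdot,s^*)\big/(\sigma_\infty^2(s^*)+\tau^2)^{1/2}.
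$$
The derivative terms contribute nonnegatively to the gain. So the candidate $w_n(t^*)$ satisfies
$$
\liminf\big(\mathcal E_n-\mathcal E_n(w_n(t^*))\big)\ \ge\ \int_Ia\,\Big(\sigma_\infty-\sqrt{\sigma_\infty^2-\psi^2}\Big)(w)\,dt .
$$
The integral is positive because $\psi(w(t))\neq0$ near $t^*$. This contradicts rule (S). ∎

The positivity of $a$ can be enforced by adding an arbitrarily small positive constant to $a_n$.

The hypotheses of Theorem 3.1 concern the limit. In the local setting of [CH25], they can be checked in advance at the nominal model. Write (2.2) as an operator equation $\Psi(z;g)=0$, from $\mathcal Z$ to the corresponding product of continuous functions and finite-dimensional spaces.

To measure the rank condition, let $\mu_1=\mathbf d$. Let $\mu_2$ be the vector of $n_u\times n_u$ minors of $[Gw',\dots,G^{n_u}w']$. Let $\mu_3$ be the vector of $n_w\times n_w$ minors of
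$$
\big[\,w',\ M_u,\ M_xB,\ M_xf_g(|\mathbf d|^2\mathrm{Id}-\mathbf d\mathbf d^T)\,\big].
$$
The rank condition holds exactly when all three vectors are nonzero.

**Assumption 3.2.** There is a regular extremal $\hat z$ for $\hat g$ with the following properties.

(i) The derivative $\Psi_z(\hat z;\hat g)$ is bijective.

(ii) There is an integer $0\le m_0<\nu-2$ such that, for each $i\in\{1,2,3\}$ and each $t\in I$, at least one of $\mu_i(t),\mu_i'(t),\dots,\mu_i^{(m_0)}(t)$ is nonzero along $\hat z$.

Condition (i) follows from the second-order sufficient condition by the argument of [CH25, Lem. 2.16], with total second derivatives of $H$. Condition (ii) allows the rank condition to fail at isolated times.

Fix a closed ball $K$ whose interior contains the nominal input curve. Write $\|\cdot\|_K$ for the norm of $C^{m_0+2}(K)$.

**Lemma 3.3.** *Let Assumptions 2.1(i) and 3.2(i) hold. There are $\rho>0$ and a ball $\mathcal U\subset\mathcal Z$ around $\hat z$ such that every $g$ with $\|g-\hat g\|_K\le\rho$ has exactly one extremal $z(g)$ in $\mathcal U$. It is regular and depends continuously on $g$. If Assumption 3.2(ii) also holds, then $\rho$ can be chosen so that each $z(g)$ is self-exciting.*

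*Proof.* The maps $\Psi$ and $\Psi_z$ are continuous near $(\hat z,\hat g)$ in $\mathcal Z\times C^2(K)$. The first statements therefore follow from the implicit function theorem [Dei85, Thm. 15.1].

Differentiating $H_u=0$ expresses $u'$ as a smooth function of $(t,z)$ and of the derivatives of $g$ of order at most two at $w(t)$. By induction, the derivatives of $\mu_i$ of order at most $m_0$ are continuous functions of $(t,z)$ and of the derivatives of $g$ of order at most $m_0+2$. Since $I$ is compact, Assumption 3.2(ii) persists for small $\rho$. By Taylor's theorem, the zeros of each $\mu_i$ are then isolated. ∎

The *local loop* takes $z_n=z(g_n)$ when $\|g_n-\hat g\|_K\le\rho$, and $z_n=\hat z$ otherwise. For rule (S) we require that the weights depend continuously on $g_n$ in this ball, as maps into $C(I)$, and that $a_n$ be positive on a dense set for every model in the ball.

The next theorem allows a deterministic model error $g^\circ$ in addition to the random one. The loop does not know $g^\circ$. It computes $g_n$ from the data by the same formulas as before.

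**Theorem 3.4.** *Let Assumptions 2.1 and 3.2 hold, except that now*
$$
g_*=\hat g+g^\circ+\eta Z .
$$
*There are constants $\rho_0,c,C>0$, independent of $\eta$, $\tau$ and the sampling rule, with the following property. For every $g^\circ$ with $\|g^\circ\|_{H^{\nu+n_w/2}}\le\rho_0$, the event*
$$
\Omega_\rho=\Big\{\|g_*-\hat g\|_K\le\rho,\ \ \sup_n\|g_n-\hat g\|_K\le\rho\Big\}
$$
*has probability at least $1-Ce^{-c/\eta^2}$. Almost surely on $\Omega_\rho$, the local loop with rule (V), (S), or (D) satisfies*
$$
z_n\to z(g_*)\ \text{ in }\mathcal Z,\qquad q(z_n;g_n)\to q(z(g_*);g_*).
$$

*Proof.* First let $g^\circ=0$. Since $m_0+2<\nu$, Lemmas 2.3 and 3.3 show that $z_n\to z(g_\infty)$ almost surely on $\Omega_\rho$, and that this extremal is self-exciting. By Theorem 3.1 it is an extremal for $g_*$. Uniqueness in $\mathcal U$ gives $z(g_\infty)=z(g_*)$.

The whole run is a fixed measurable function of $g_*$ and the noise. By the Cameron–Martin theorem, adding $g^\circ\in\mathcal H^{n_g}$ replaces their joint law by an equivalent one. So the almost sure statement holds for every such $g^\circ$.

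For the probability bound, note that the estimator is linear in the data once the sites are given. Hence
$$
g_n-\hat g=(\mathrm{Id}-Q_n)g^\circ+\eta\,\mathbb E[Z\mid\mathcal F_n].
$$
The operator $\mathrm{Id}-Q_n$ is a contraction on $\mathcal H$, and the norms of $\mathcal H$ for different $\eta$ are proportional. By Sobolev embedding, we can choose $\rho_0$ so that the first term and $g^\circ$ both have $\|\cdot\|_K$-norm at most $\rho/2$.

By Fernique's theorem, $\mathbb E\exp(c_1\|Z\|_K^2)<\infty$ for some $c_1>0$. Apply Markov's inequality to this variable, and Doob's inequality to the submartingale $\exp(c_1\|\mathbb E[Z\mid\mathcal F_n]\|_K^2)$. This gives
$$
\mathbb P(\Omega_\rho^c)\le2\,\mathbb E\exp(c_1\|Z\|_K^2)\;e^{-c_1\rho^2/(4\eta^2)}. \qquad\blacksquare
$$

## 4 Examples

### 4.1 Completely Unknown Dynamics

Consider one control and any number of states, with
$$
f=f_0(t,x,u)+g(w),\qquad l=l_0(t,x)+\tfrac12u^2,\qquad w=(t,x,u)\ \text{ or }\ w=(x,u). \tag{4.1}
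$$

**Theorem 4.1.** *For (4.1), every regular extremal whose control is not constant on any interval is self-exciting.*

*Proof.* The times at which $u\neq0$ and $u'\ne0$ are dense. Consider such a time. We have $\mathbf d=\lambda$, and $H_u=0$ reads $\lambda^TB=-u\ne0$. Hence (R1) holds and $\operatorname{range}B+\lambda^\perp=\mathbb R^{n_x}$. If $t$ is an input, $w'$ supplies the time direction. This proves (R3), and (R2) is $u'\ne0$. ∎

For such a limit, Theorem 3.1 shows that the entire Jacobian of the unknown dynamics is learned along the trajectory. The samples accumulate on a single curve, whatever the state dimension.

As a special case, let the nominal problem be linear quadratic, with constant coefficients, convex costs, and a nonconstant optimal control. Strict convexity gives Assumption 3.2(i). The functions $\mu_i$ are analytic, and they do not vanish identically by Theorem 4.1. So Assumption 3.2(ii) holds for all sufficiently large $\nu$. It holds for every $\nu>2$ if $u$ and $u'$ have no zeros on $I$.

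### 4.2 Aerodynamic Coefficients

Consider the vehicle dynamics of [CH25, Sec. 4] at positive speed, without box constraints, and with an objective that does not involve $g=(C_L,C_D,C_M)$. The control is the flap angle. Allow $g$ to depend on four inputs: altitude, speed, angle of attack, and flap angle.

If the costate of the pitch rate is nonzero, then so is the $C_M$-component of $\mathbf d$. The lift and drag components of a vector in $\mathbf d^\perp$ are then arbitrary. Thus $M_xf_g\mathbf d^\perp$ contains the speed and angle of attack directions. The rank condition therefore holds whenever this costate, the flap rate, and the climb rate are nonzero. If altitude is not an input, as in [CH25], the climb rate is irrelevant.

The tracking problem in that paper has zero costate at the nominal model. So Assumption 3.2 does not hold for it, although Theorem 3.1 still applies to any self-exciting limit.

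### 4.3 Failure Without the Hypotheses

The random part of $g_*$ cannot be omitted. Take $\hat g=0$ and
$$
\min_u\int_0^1\tfrac12(u-t)^2+g(t,u)\,dt .
$$
Assumption 3.2 holds with $m_0=0$. Let $g^\circ\in C_c^\infty$ equal $\theta(u-t)$ on $K$, with $\theta\ne0$ small. If $g_*=g^\circ$ and evaluations are exact, then all data vanish and $u_n(t)=t$ for every $n$. The true solution is $u(t)=t-\theta$. By Theorem 3.4, adding $\eta Z$ restores convergence with probability tending to one as $\eta\downarrow0$.

Neither (R2) nor (R3) can be omitted.

**Theorem 4.2.** *Let Assumption 2.1 hold with $\hat g=0$ and $n_g=1$, and consider*
$$
\text{(a)}\quad\min_u\int_0^1\tfrac12(u_1-t)^2+\tfrac12u_2^2+g(u_1,u_2)\,dt,
$$
$$
\text{(b)}\quad\min_{u,p}\ \tfrac12p^2+\int_0^1\tfrac12(u-t)^2+g(u,p)\,dt .
$$
*Both problems satisfy Assumption 3.2(i). Run the local loop with $m_0=0$, small $\rho$, and any rule for choosing $t_n$. Almost surely on $\Omega_\rho$, its limit is not an extremal for $g_*$. At that limit, only (R2) fails in (a), and only (R3) fails in (b).*

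*Proof.* In both problems $\Psi_z(\hat z;0)$ is the identity. Write $w=(w^1,w^2)$, and choose $K$ symmetric under $w^2\mapsto-w^2$.

If all sites so far lie on the line $w^2=0$, then $g_n$ is even in $w^2$. Uniqueness in $\mathcal U$ forces $w_n^2=0$. By induction, all sites lie on this line, and so does the limit trajectory. There $\mathbf d=1$, the matrix $R$ is diagonal, and $w'$ is a nonzero multiple of $(1,0)$ for small $\rho$. This gives the statements about the rank condition.

By isotropy, the process $\partial_2g_*(\cdot,0)$ is uncorrelated with $g_*(\cdot,0)$. It is therefore independent of the run. In either problem, the limit can be an extremal for $g_*$ only if
$$
\int_0^1\partial_2g_*(w^1(t),0)\,dt=0 .
$$
Given the run, this integral is Gaussian with variance
$$
\eta^2\int_{\mathbb R^2}\omega_2^2\,\Big|\int_0^1e^{i\omega_1w^1(t)}dt\Big|^2(1+|\omega|^2)^{-\nu-1}d\omega>0 .
$$
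So it vanishes with probability zero. ∎

## 5 Conclusions and Future Work

For smooth OCPs with Matérn component functions, sampling on the computed trajectory almost surely identifies the gradient along every self-exciting limit on which the values are learned. Such limits satisfy the true optimality conditions. Near a nominal solution satisfying Assumption 3.2, the refinement converges to the true local extremal almost surely whenever the models stay in the prescribed neighborhood. The results hold for exact and for noisy evaluations.

The proof is qualitative, so off-trajectory samples may still speed up convergence considerably. It uses a fixed, correctly specified kernel, and does not cover inequality constraints or component functions that are independent of the control. It also makes no claim of global optimality. The main open questions are the rate of convergence and the behavior of problems that violate the rank condition without having a symmetry like the one in Theorem 4.2.

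## References

[AC09] E. Anderes and S. Chatterjee. Consistent estimates of deformed isotropic Gaussian random fields on the plane. *Ann. Statist.* 37, 2009.

[Ali86] S. Alinhac. Paracomposition et opérateurs paradifférentiels. *Comm. Partial Differential Equations* 11, 1986.

[BBG19] J. Bect, F. Bachoc, and D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli* 25, 2019. arXiv:1608.01118.

[BBK21] H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Sci.* 67, 2021.

[Bog98] V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

[BSD26] K. Baumgärtner, L. Simpson, and M. Diehl. Gray-box optimization using optimism in the face of uncertainty. arXiv:2606.17726, 2026.

[BV79] V. Borkar and P. Varaiya. Adaptive control of Markov chains, I: Finite parameter set. *IEEE Trans. Automat. Control* 24, 1979.

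[CH25] J. R. Cangelosi and M. Heinkenschloss. Sensitivity of optimal control solutions and quantities of interest with respect to component functions. arXiv:2506.10804, 2025.

[CH26] J. R. Cangelosi and M. Heinkenschloss. Sensitivity-driven adaptive surrogate modeling for simulation and optimization of dynamical systems. *SIAM J. Sci. Comput.*, accepted. arXiv:2509.04651.

[Dei85] K. Deimling. *Nonlinear Functional Analysis*. Springer, 1985.

[FWPP26] H. Flynn, J. Watson, I. Posner, and J. Peters. Posterior sampling reinforcement learning with Gaussian processes for continuous control: Sublinear regret bounds for unbounded state spaces. arXiv:2603.08287, 2026.

[HBHP22] J. Hart, B. van Bloemen Waanders, L. Hood, and J. Parish. Sensitivity driven experimental design to facilitate control of dynamical systems. arXiv:2202.03312, 2022.

[HP13] M. Hairer and N. S. Pillai. Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths. *Ann. Probab.* 41, 2013.

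[KZ18] N. B. Keskin and A. Zeevi. On incomplete learning and certainty-equivalence control. *Oper. Res.* 66, 2018.

[Loh15] W.-L. Loh. Estimating the smoothness of a Gaussian random field from irregularly spaced data via higher-order quadratic variations. *Ann. Statist.* 43, 2015.

[LR82] T. L. Lai and H. Robbins. Iterated least squares in multiperiod control. *Adv. in Appl. Math.* 3, 1982.

[MCB09] A. Marchetti, B. Chachuat, and D. Bonvin. Modifier-adaptation methodology for real-time optimization. *Ind. Eng. Chem. Res.* 48, 2009.

[MRT21] S. Müller, A. von Rohr, and S. Trimpe. Local policy search with Bayesian optimization. arXiv:2106.11899, 2021.

[SXZ25] A. Slivkins, Y. Xu, and S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010, 2025.
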